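# THE WORST CASE OF THE TALMAN–VAN DER HEYDEN ALGORITHMS FOR THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $z$ such that

$$s=Mz+q,\tag{1.1}$$

$$s\ge0,\qquad z\ge0,\qquad s^\top z=0.\tag{1.2}$$

The algorithm of Lemke (1965) begins at $z=0$. Talman and Van der Heyden (1981) extended it to a family of algorithms that can begin at any $z^0\ge0$. The family has one member for each partition $\pi=\{I_1,\dots,I_k\}$ of $N=\{1,\dots,n\}$. They proved convergence for two classes of matrices, and Jones (1983) widened the class of problems covered. They gave no estimate of the number of pivots. They favored the cases $k=1$ and $k=n$, and reported that they had found no sensible search directions other than those given by partitions.

The lower bounds that we know for this family come from two special cases. For $z^0=0$, the examples of Murty (1978) and their symmetric positive definite counterparts [Fathi (1979)] require about $2^n$ pivots. For $k=n$ and symmetric positive definite $M$, the algorithm follows the minimizer of $\frac12z^\top Mz+q^\top z+t\|z-z^0\|_1$ over $z\ge0$ as $t$ decreases. Away from the boundary this is a Lasso path, so the example of Mairal and Yu (2012) gives $(3^n-1)/2$ pivots.

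This paper determines the worst case for every partition, to within a factor of four. Let $m$ be the size of the largest block, and put

$$R(\pi)=\prod_{j=1}^k\left(3\cdot2^{|I_j|}-2\right).\tag{1.3}$$

On a nondegenerate problem the algorithm makes fewer than $R(\pi)$ pivots. We construct a symmetric positive definite problem and a positive starting point for which it makes at least

$$\max\left(\tfrac14,\;1-2^{1-m/2}\right)R(\pi)\tag{1.4}$$

pivots. The worst case is therefore $(3-o(1))2^n$ for $k=1$, of order $4^n$ for $k=n$, and asymptotic to $R(\pi)$ whenever $k=o(n)$. Since $R(\pi)\ge2^{n+k}$, the path can be exponentially longer than a list of all $2^n$ complementary bases.

Two further results limit what can be gained from the choices that the framework leaves open. First, for starting points that have zero coordinates, any given partition of the support of $z^0$ can need linearly many pivots while all the others need exponentially many. It is NP-hard to tell whether a fast partition exists. Second, partitions give the only simplicial systems of directions that contain the $n$ unit vectors and describe the boundary of the orthant by simple upper bounds.

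Section 2 recalls the algorithms and collects our tools. The long paths are constructed in Section 3. Sections 4 and 5 treat the choice of the partition and of the directions, and Section 6 discusses the scope of the results.

## 2. States and Lines of the Algorithms

Fix $\pi$ and $z^0\ge0$. Let $P$ be the support of $z^0$, and put $I_j^+=I_j\cap P$ and $\tau_j=|I_j^+|+1$. Throughout, $e$ denotes a vector of ones. The algorithm represents $z$ as

$$z_i=(1-y_{n+j})z_i^0+y_i\qquad(i\in I_j).\tag{2.1}$$

With $s=Mz+q$, it pairs the variables $y$ with the slacks

$$w_i=s_i+t,\qquad w_{n+j}=t-\sum_{i\in I_j^+}s_i=\tau_jt-\sum_{i\in I_j^+}w_i.\tag{2.2}$$

Our $t$ and $w$ are the $t_0$ and $t^+$ of Talman and Van der Heyden. The pair $(y_{n+j},w_{n+j})$ is absent if $I_j^+$ is empty.

**Definition 2.1.** A *state* selects, for each $i\in N$, either $y_i=0,\ w_i\ge0$ or $w_i=0,\ y_i\ge0$. For each nonempty $I_j^+$ it also selects one of

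a. $y_{n+j}=0$ and $w_{n+j}\ge0$;

b. $0\le y_{n+j}\le1$ and $w_{n+j}=0$;

c. $y_{n+j}=1$ and $w_{n+j}\le0$.

If it selects $w_i=0$ for all $i\in I_j^+$, it must select a. A point $(y,t)$ with $t\ge0$ is *complementary* if it satisfies the conditions of some state.

The restriction to a excludes no point with $t>0$, because in that case $w_{n+j}=\tau_jt>0$.

**Definition 2.2.** A state is *crossed* if it contains a point with $t>0$ at which all its inequalities are strict. It is *moving* if it leaves at least one $y$-variable free.

The algorithm traces a continuous path of complementary points. It begins with $y=0$ and $t$ large, and ends at $t=0$ or on an unbounded line. Its *lines* are the moving states on this path, and we count one pivot for each. In the other states only $t$ changes. These are the jumps of $t_0$ in the original description.

For upper bounds we assume nondegeneracy at $t>0$, which holds for all $q$ outside finitely many hyperplanes. Our lower bounds do not depend on how ties are resolved, and they survive small changes in $q$.

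We use two facts from Talman and Van der Heyden (1981, Section 3). No line is followed twice. If LCP$(0,M)$ and LCP$(e,M)$ have only the solution $z=0$, as they do for positive definite $M$, then the algorithm ends at a solution from every starting point.

**Lemma 2.1.** The number of pivots is less than

$$S(\pi,P)=2^{n-|P|}\prod_{j=1}^k\left(3\cdot2^{|I_j^+|}-2\right)\le R(\pi).$$

*Proof.* A set $I_j^+$ of size $h$ admits $3(2^h-1)+1$ selections, and an index outside $P$ admits two. So there are $S(\pi,P)$ states, and the initial one is not moving. The comparison with $R(\pi)$ follows from $2(3\cdot2^h-2)\le3\cdot2^{h+1}-2$. ∎

The next lemma spares us from following the path pivot by pivot.

**Lemma 2.2.** Let $M$ be positive definite, and let $z^0$ be constant on each $I_j^+$. Then there is exactly one complementary point for each $t>0$, and it lies on the path of the algorithm. In particular, every crossed moving state costs a pivot.

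*Proof.* Let $c_j$ be the value of $z^0$ on $I_j^+$. For two complementary points with the same $t>0$, (2.1) and (2.2) give

$$(z-z')^\top M(z-z')=\sum_{i\in N}(y_i-y_i')(w_i-w_i')+\sum_jc_j(y_{n+j}-y'_{n+j})(w_{n+j}-w'_{n+j}).$$

Every term on the right is nonpositive by Definition 2.1. Hence $z=z'$.

Suppose that $y_{n+j}>y'_{n+j}$. Then (2.1) gives $y_i>0$, and so $w_i=0$, for all $i\in I_j^+$. This forces $y_{n+j}=0$, a contradiction. Thus $y=y'$.

Finally, the path runs continuously from arbitrarily large $t$ to $t=0$, so it contains a point for each $t>0$. ∎

We will design block triangular examples and then make them symmetric. Two lemmas justify this.

**Lemma 2.3.** Consider finitely many square linear systems, each accompanied by strict linear inequalities. Let all coefficients be rational polynomials in a parameter $\varepsilon$. Suppose that at $\varepsilon=0$ each system is nonsingular and its solution satisfies its inequalities. Then the same holds for all small $\varepsilon>0$. If each system with its inequalities has degree and encoding length at most $L$, it suffices that $\varepsilon\le2^{-\mathrm{poly}(L)}$, for a fixed polynomial.

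*Proof.* By Cramer's rule, we need certain polynomials in $\varepsilon$ to keep the signs of their nonzero constant terms. These polynomials have degree and encoding length polynomial in $L$. ∎

**Lemma 2.4.** Split $N$ into groups numbered $0,1,2,\dots$. Let $B$ be block lower triangular with respect to these groups, with symmetric positive definite diagonal blocks. Obtain $B(\delta)$ from $B$ by placing $\delta^{h-g}B_{hg}^\top$ in position $(g,h)$ for $g<h$. Let $\Delta$ be diagonal, with entries $\delta^g$ on group $g$. Then $M=B(\delta)\Delta^{-1}$ is symmetric positive definite for small $\delta>0$. The data $(B(\delta),q,z^0)$ and $(M,q,\Delta z^0)$ have the same complementary points, up to multiplication of $(y_1,\dots,y_n)$ by $\Delta$.

*Proof.* For $g<h$ we have $M_{hg}=\delta^{-g}B_{hg}=M_{gh}^\top$. The principal minors of $M$ have the signs of those of $B(\delta)$, which are polynomials in $\delta$ with positive constant terms. So $M$ is positive definite, with a bound on $\delta$ as in Lemma 2.3. The last assertion follows from (2.1) and $M\Delta z=B(\delta)z$. ∎

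## 3. Long Paths

By Lemma 2.2, it is enough to construct a problem in which many states are crossed. We start from a variant of the examples of Murty and Fathi. The additional property that we need is that a single homogeneous equation can be satisfied in the interior of each of the $2^h$ complementary patterns.

**Lemma 3.1.** For each $h\ge1$ one can construct, in polynomial time, a symmetric positive definite $W\in R^{h\times h}$ and vectors $a$ and $b>0$ with the following property. For every $T\subseteq\{1,\dots,h\}$, the system

$$u=Wv+e-\rho b,\qquad \rho=a^\top v,\qquad u_i=0\ \ (i\in T),\qquad v_i=0\ \ (i\notin T)\tag{3.1}$$

has a unique solution $(u(T),v(T),\rho(T))$. It satisfies $u(T)+v(T)>0$, and $0<\rho(T)<1$ if $T\ne\emptyset$.

*Proof.* First consider the equations

$$\xi_0=\rho,\qquad \xi_i=3\xi_{i-1}-2v_i,\qquad u_i=v_i+1-3\xi_{i-1},\qquad \xi_h=0.$$

Eliminating $\xi$ gives the first two equations of (3.1), with $b_i=3^i$, $a_i=2\cdot3^{-i}$, and a unit lower triangular matrix $B$ in place of $W$.

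If $i\notin T$, then $\xi_{i-1}=\xi_i/3$. If $i\in T$, then $\xi_{i-1}=(2-\xi_i)/3$. In both cases $u_i+v_i=1-\xi_i$. Working backward from $\xi_h=0$, we obtain a unique solution, and all $\xi_i$ lie in $[0,2/3]$. Moreover, $\xi_0>0$ if $T$ is nonempty.

Apply Lemma 2.4 with groups of size one. By Lemma 2.3, the stated properties persist when $B(\delta)$ replaces $B$. Now take $W=B(\delta)\Delta^{-1}$, and replace $v$ by $\Delta v$ and $a$ by $\Delta^{-1}a$. ∎

It follows that the solutions of

$$u=Wv+\nu e-\lambda b,\qquad \lambda=a^\top v\tag{3.2}$$

with the zero pattern given by $T$ are exactly $(u,v,\lambda)=\nu\,(u(T),v(T),\rho(T))$. In the construction below, the variable $y_{n+j}$ controls the scale $\nu$. Each nonempty pattern can then be used three times: at a small scale for a, at an intermediate scale for b, and at a large scale for c.

**Theorem 3.1.** Let a partition $\pi$ and a set $P\subseteq N$ be given. Let $G_0\subseteq N$ be nonempty and contain $N\setminus P$. There are a symmetric positive definite $M$, a vector $q$ and a starting point $z^0$ with support $P$ for which the algorithm makes at least

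$$\left(2^{|G_0|}-1\right)\prod_{j=1}^k\left(3\cdot2^{|I_j\setminus G_0|}-2\right)\tag{3.3}$$

pivots. The data are rational, with encoding length polynomial in $n$.

*Proof.* Put $G_j=I_j\setminus G_0$, and number the blocks so that $G_j$ is nonempty exactly for $j\le\ell$. Write $x_{[j]}$ for the part of a vector $x$ indexed by $G_j$.

Call a state *good* if it selects $w_i=0$ for some $i\in G_0$, and selects b or c for a block $j$ only when it selects $y_i=0$ for some $i\in G_j$. Good states are moving, and their number is (3.3). We will arrange that all of them are crossed.

For $0\le j\le\ell$, take $W_j,a_j,b_j$ from Lemma 3.1 with $h=|G_j|$, and denote the solutions of (3.1) by $u_j(T),v_j(T),\rho_j(T)$. Choose $\alpha,\beta>0$ such that

$$\alpha\,e^\top v_j(T)<\tau_j<(\alpha+\beta)\,e^\top v_j(T)\qquad(1\le j\le\ell,\ T\ne\emptyset).\tag{3.4}$$

The numbers $e^\top v_j(T)$ are positive rationals of polynomial length, so $\alpha$ and $\beta$ can have polynomial length too.

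For $\varepsilon>0$, define $s$ and scalars $\lambda_1,\dots,\lambda_{\ell+1}$ recursively, as affine functions of $z$:

$$\begin{aligned}
s_{[0]}+e&=\varepsilon(W_0z_{[0]}-b_0),&\varepsilon\lambda_1&=1-a_0^\top z_{[0]},\\
W_j(s_{[j]}+e)&=z_{[j]}-(\alpha+\beta)e+\lambda_jb_j,\qquad&\varepsilon\lambda_{j+1}&=\lambda_j-a_j^\top(s_{[j]}+e),
\end{aligned}\tag{3.5}$$

where $1\le j\le\ell$. Then $s=Bz+q$, where $B$ is block lower triangular with diagonal blocks $\varepsilon W_0,W_1^{-1},\dots,W_\ell^{-1}$.

For the moment, take $z^0$ in (2.1) to be $0$ on $G_0$ and $\beta$ elsewhere, but retain the prescribed sets $I_j^+=I_j\cap P$ in (2.2). We will correct the support at the end.

Fix a good state, and add $\lambda_{\ell+1}=0$ to its equations. Substitute

$$t=1+\varepsilon\nu_0,\qquad w_{[0]}=\varepsilon u,\qquad \nu_j=\alpha+\beta y_{n+j}\quad(1\le j\le\ell).$$

Equations (3.5) become

$$\begin{aligned}
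u&=W_0y_{[0]}+\nu_0e-b_0,&1-a_0^\top y_{[0]}&=\varepsilon\lambda_1,\\
y_{[j]}&=W_j(w_{[j]}-\varepsilon\nu_0e)+\nu_je-\lambda_jb_j,\qquad&\lambda_j-a_j^\top(w_{[j]}-\varepsilon\nu_0e)&=\varepsilon\lambda_{j+1}.
\end{aligned}\tag{3.6}$$

Express the conditions of the state on $w_{[0]}$ in terms of $u$. Its equations, together with (3.6), then form a square system whose coefficients are polynomial in $\varepsilon$. At $\varepsilon=0$ this system separates into systems of the form (3.2), with $t=1$ and $w_{n+j}=\tau_j-e^\top w_{[j]}$. We solve them in turn.

In group $0$, let $T$ be the set on which the state selects $w_i=0$. It is nonempty, and $\lambda=1$ in (3.2). The unique solution is

$$\nu_0=1/\rho_0(T)>0,\qquad (u,y_{[0]})=\nu_0\,(u_0(T),v_0(T)).$$

In group $j\ge1$, let $T$ be the set on which the state selects $y_i=0$. Then

$$(y_{[j]},w_{[j]},\lambda_j)=\nu_j\,(u_j(T),v_j(T),\rho_j(T)),\qquad w_{n+j}=\tau_j-\nu_j\,e^\top v_j(T).$$

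The remaining equation determines $\nu_j$:

a. Here $\nu_j=\alpha$. We have $w_{n+j}>0$ by (3.4), or trivially if $T$ is empty.

b. Here $T\neq\emptyset$ and $\nu_j=\tau_j/e^\top v_j(T)$. By (3.4), $0<y_{n+j}<1$.

c. Here $T\neq\emptyset$ and $\nu_j=\alpha+\beta$. By (3.4), $w_{n+j}<0$.

For $j>\ell$ with $I_j^+$ nonempty, the state selects a, and $w_{n+j}=\tau_j>0$.

Every $\nu_j$ is positive. Thus at $\varepsilon=0$ the system is nonsingular, and its solution satisfies all inequalities of the state strictly. By Lemma 2.3, we can fix one $\varepsilon>0$ for which this holds, with $t>0$, for every good state.

Now view these square systems in the unknowns $(y,t)$. In the state equations, replace $B$ by $B(\delta)$, and raise $z_i^0$ from $0$ to $\beta\delta^j$ for $i\in G_0\cap I_j^+$. By Lemma 2.3, every good state is still crossed when $\delta$ is small. Lemma 2.4 converts the result into a symmetric positive definite problem. Its starting point equals $\beta\delta^j$ on all of $I_j^+$ and vanishes outside $P$. Lemma 2.2 therefore gives (3.3). Both $\varepsilon$ and $\delta$ can be taken of polynomial length, and hence so can the data. ∎

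**Corollary 3.1.** For every partition there are a symmetric positive definite problem and a positive starting point that require at least (1.4) pivots. For every partition and every support $P$ that omits $r\ge1$ indices, there are such a problem and a starting point with support $P$ that require at least $(1-2^{-r})S(\pi,P)$ pivots.

*Proof.* For the second statement take $G_0=N\setminus P$. For the first, take $P=N$, and let $G_0$ consist of $r$ indices of a largest block. The ratio of (3.3) to $R(\pi)$ is

$$\frac{(2^r-1)(3\cdot2^{m-r}-2)}{3\cdot2^m-2}\ \ge\ 1-2^{-r}-\tfrac23\,2^{r-m}.$$

For $r=1$ the left side is at least $1/4$. For $r=\lceil m/2\rceil$ the right side is at least $1-2^{1-m/2}$. ∎

These paths can occur even when Lemke's algorithm has nothing to do.

**Corollary 3.2.** After one index is added as a block of its own, with a positive starting value, the bound (3.3) holds for a symmetric positive definite problem whose solution is $z=0$.

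*Proof.* Take the problem of Theorem 3.1, and put $g=q-e$. Give the new index $0$ the starting value $1/\eta$, where $\eta>0$, and set

$$M'=\begin{pmatrix}\eta^2(1+g^\top M^{-1}g)&\eta g^\top\\ \eta g&M\end{pmatrix},\qquad q'=\begin{pmatrix}\eta\\ e\end{pmatrix}>0.$$

The Schur complement of $M$ is $\eta^2$, so $M'$ is positive definite. While $z_0=1/\eta$, the old rows are unchanged and $s_0=\eta(2+g^\top M^{-1}g+g^\top z)$. For small $\eta$ we have $|s_0|<t$ at each of the finitely many points found in the proof of Theorem 3.1. Each good state thus extends to a crossed state, and Lemma 2.2 applies. ∎

For positive definite matrices, the factor in (1.4) cannot tend to one for every sequence of partitions. The following argument adapts the upper bound of Mairal and Yu.

**Theorem 3.2.** For $k=n$, the largest number of pivots on a nondegenerate positive definite problem lies between $4^{n-1}$ and $(4^n-2^n)/2$.

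*Proof.* The lower bound is Corollary 3.1. A line is determined by the set $Z=\{i:y_{n+i}=1\}$ and by the nonzero sign vector $\sigma$ of $z-z^0$ on $N\setminus Z$. Along it, $s_i=-\sigma_it$ whenever $\sigma_i\ne0$.

If both $(Z,\sigma)$ and $(Z,-\sigma)$ were crossed, at points $z$ and $z'$, we would have $(z-z')^\top M(z-z')<0$. The number of lines is therefore at most $\frac12\sum_h\binom nh(3^h-1)=(4^n-2^n)/2$. ∎

## 4. Choice of the Partition

The previous section used a different problem for each partition. We now compare partitions on a single problem, and show that the set of fast partitions can be prescribed by a Boolean circuit. Circuits have been embedded in pivoting paths before, for the simplex method [Adler, Papadimitriou and Rubinstein (2014), Fearnley and Savani (2015)]. Here the input of the circuit is the partition itself.

Let $P=\{1,\dots,p\}$ with $p\ge2$, and let $z^0$ be $1$ on $P$ and $0$ elsewhere. By (2.1) and (2.2), the algorithm depends on $\pi$ only through the partition that $\pi$ induces on $P$. Encode that partition by $\binom p2$ bits, each equal to $1$ when a given pair of indices shares a block. Let $C$ be a circuit on these bits, made of $c\ge1$ two-input NOR gates, the last of which is the output.

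**Theorem 4.1.** Let $\Gamma=3\binom p2+c$, $r\ge1$ and $n=p+3\Gamma+r$. In time polynomial in $n$ one can construct a symmetric positive definite $M$ and a vector $q$ with the following property. For every partition of $N$, the algorithm started at $z^0$ makes at most $2n$ pivots if $C$ has the value $0$, and at least $2^r-1$ pivots if $C$ has the value $1$.

*Proof.* We build a block lower triangular system $s=Bz+q$ that does not depend on $\pi$. As we go, we describe a complementary point for each $t\ge0$. Write $x^+=\max(x,0)$.

*The first $p$ variables.* Put $\omega_i=(2\Gamma+2)2^i$, $\omega(I)=\sum_{i\in I}\omega_i$, $A=\omega(P)$ and $\gamma=1/(2A)$. Let

$$s_i=\omega_i(z_i+\gamma)\qquad(i\in P).$$

On a nonempty block $I=I_j^+$, the conditions of Definition 2.1 hold with $y_i=0$, $w_i>0$ and

$$z_i=1-y_{n+j}=\min\left(1,\ (t/\omega(I)-\gamma)^+\right).$$

This block changes its selection at $t=(1+\gamma)\omega(I)>2\Gamma+2$ and at $t=\gamma\omega(I)<1$. Different blocks have different sums $\omega(I)$, so all these times are distinct.

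On the interval $J_0=[1,2\Gamma+2]$ we have $z_i=t/\omega(I)-\gamma$. There, two of these coordinates are equal if they share a block. Otherwise their difference has constant sign and absolute value at least $1/A^2$.

*Clocks.* For $h=2,\dots,2\Gamma+1$, add a coordinate $\kappa_h$ of $z$ whose row of $s$ is $\kappa_h-h$. Complementarity gives $\kappa_h=(h-t)^+$.

*Gates.* Put $H=2A^2$. We add coordinates $\zeta_1,\dots,\zeta_\Gamma$. Each has an input $\varphi_g$ that is affine in earlier coordinates. They come in the following order:

- For each ordered pair $i\ne i'$ in $P$ there is a comparison gate, with input $H(z_i-z_{i'})-1$.
- For each unordered pair there is a NOR gate applied to its two comparison gates. A NOR gate applied to $\zeta$ and $\zeta'$ has input $1-2\zeta-2\zeta'$.
- The $c$ gates of $C$ come last, with the preceding NOR gates supplying the bits.

Let $J_g=[g+1,\,2\Gamma+2-g]$. The row of $s$ belonging to $\zeta_g$ is

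$$(\zeta_g-\varphi_g)/H+\kappa_{g+1}+\kappa_{2\Gamma+2-g}-(2\Gamma+2-g).$$

Adding $t$ gives the slack $(\zeta_g-\varphi_g)/H+\operatorname{dist}(t,J_g)$. Hence

$$\zeta_g=\big(\varphi_g-H\operatorname{dist}(t,J_g)\big)^+.\tag{4.1}$$

The intervals $J_g$ are nested. By induction on $g$, the input $\varphi_g$ is affine in $t$ on $J_{g-1}$, and is either at least $1$ throughout that interval or at most $-1$ throughout it. The same induction shows that, on $J_g$, a NOR gate $g$ takes its intended value $0$ or $1$. In particular, $\zeta_\Gamma$ equals the value of $C$ on $J_\Gamma$.

We always have $\varphi_g<H$. The expression in parentheses in (4.1) is therefore negative outside the interior of $J_{g-1}$. Either it is negative for all $t$, or it has exactly two zeros, one in the interior of each of the two unit intervals that make up $J_{g-1}\setminus J_g$.

So far, then, the state changes at most $2p+4\Gamma$ times, at distinct positive values of $t$. Exactly one inequality of the state is tight at each change. All inequalities are strict at every other $t\ge0$.

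*The last $r$ variables.* Take $W$ and $b$ from Lemma 3.1 with $h=r$. Add coordinates $x\in R^r$ whose rows of $s$ are $Wx-\lambda b$, where

$$\lambda=(\Gamma+1)(2\zeta_\Gamma-2+\kappa_{\Gamma+2}-\kappa_{\Gamma+1}).$$

Their slacks are $Wx+te-\lambda b$.

If $C$ has the value $0$, then $\zeta_\Gamma=0$ and $\lambda<0$ for all $t\ge0$. So $x=0$ with positive slacks, and there are no further changes of state.

If $C$ has the value $1$, then $\lambda=(\Gamma+1)(\Gamma+2-t)$ on $J_\Gamma=[\Gamma+1,\Gamma+2]$, and $\lambda/t$ runs over $[0,1]$. For each nonempty $T$, some $t$ in the interior of $J_\Gamma$ satisfies $\lambda=t\rho(T)$. At this $t$, the vector $x=t\,v(T)$ has slacks $t\,u(T)$. This gives $2^r-1$ crossed moving states.

*Symmetrization.* Apply Lemma 2.4 with the following groups: $P$ as group $0$, then the clocks, then each gate separately, and finally $x$. The starting point is unchanged, and Lemma 2.2 applies for every partition. In each state used above, the equations determine $y$ uniquely from $t$, group by group.

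Suppose that $C$ has the value $1$. Fixing $t$ at each of the values just found gives a nonsingular square system. By Lemma 2.3, the $2^r-1$ states remain crossed.

Suppose that $C$ has the value $0$. Each point at which the state changes solves the state equations together with one tight inequality. This system is nonsingular, because that inequality is strict elsewhere on the line. The last point similarly solves the state equations together with $t=0$. By Lemma 2.3, all these points persist, with the same tight inequalities.

The segments joining consecutive points, together with the initial ray, form a complementary path through the same sequence of states as before. No point of this path belongs to any other state. By Lemma 2.2, it is the path of the algorithm. It has at most $2p+4\Gamma\le2n$ lines.

All the systems used have polynomial encoding length, uniformly in $\pi$. One $\delta=2^{-\mathrm{poly}(n)}$ therefore serves for all partitions. ∎

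**Corollary 4.1.** For each partition $\pi^*$ of $P$ and each $r\ge1$ there is a symmetric positive definite problem of order $n=r+O(p^2)$ with the following property. From $z^0$, the partitions that induce $\pi^*$ need at most $2n$ pivots, and all others need at least $2^r-1$.

*Proof.* A circuit of size $O(p^2)$ can compare the bits with those of $\pi^*$. ∎

For example, take $\pi^*=\{\{1,2\},\{3\}\}$. Then both $k=1$ and $k=n$ need $2^{n-O(1)}$ pivots, while a partition with two blocks needs at most $2n$.

**Corollary 4.2.** Given a symmetric positive definite problem and a starting point in $\{0,1\}^n$, it is NP-hard to distinguish the case in which some partition needs at most $2n$ pivots from the case in which every partition needs at least $2^{n/2}$.

*Proof.* Given a Boolean formula, represent its $i$th variable by the bit of the pair $\{2i-1,2i\}$. Every truth assignment arises from some partition. Let $C$ have the value $0$ exactly when the formula is satisfied, and take $r=p+3\Gamma+2$. Then $2^r-1\ge2^{r-1}=2^{n/2}$. ∎

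## 5. Choice of the Directions

One might try to avoid these examples by using other directions. We show that two features of the framework leave no such freedom.

Let $z^0>0$, and let $D=(d^1,\dots,d^{n+k})$, where $d^i$ is the unit vector $e^i$ for $i\le n$. Suppose that the columns of $D$ generate the distinct rays of a complete simplicial fan, that is, a face-to-face subdivision of $R^n$ into cones with linearly independent generators. This gives each point a unique representation $z=z^0+Dy$ with $y\ge0$ supported on a cone.

**Definition 5.1.** The fan has *simple bounds* if, for every $y\ge0$ supported on one of its cones, $z^0+Dy\ge0$ holds exactly when $y_j\le1$ for all $j>n$.

This is the property that lets the algorithms treat the boundary by pivoting with upper bounded variables. Other positive upper bounds reduce to $1$ by rescaling the directions.

**Theorem 5.1.** If the fan has simple bounds, then there is a partition $\{I_1,\dots,I_k\}$ of $N$ such that $d^{n+j}$ equals $-z^0$ on $I_j$ and $0$ elsewhere. The fan is the one that Talman and Van der Heyden associate with this partition.

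*Proof.* Rescale the coordinates so that $z^0=e$, and put $x=z-z^0$. On a maximal cone, the coefficients $y_j$ of the generators are linear functions of $x$. If $j>n$, the hyperplane $y_j=1$ contains a facet of the intersection of the cone with $\{x\ge-e\}$. It misses the origin, so it is one of the hyperplanes $x_i=-1$. Consequently,

$$\text{on each maximal cone with a generator } d^j,\ j>n,\text{ we have } y_j=-x_i\text{ for some } i.\tag{5.1}$$

Cross the facet opposite such a generator $d^j$. In the adjacent maximal cone, the coefficient of the new generator is a positive multiple of $x_i$. By (5.1), this generator is a unit vector, and so it is $e^i$.

Repeating this step shows that $R^n_+$ is a cone of the fan. It also shows that each $d^j$ with $j>n$ belongs to a maximal cone $K(j,i)$ whose other generators are the $e^h$ with $h\ne i$. Whenever $K(j,i)$ is in the fan, (5.1) gives $d_i^j=-1$.

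Now suppose that $d_h^j\ne0$ for some $h\ne i$. On $K(j,i)$, the coefficient of $e^h$ is $x_h+d_h^jx_i$, which is not a multiple of a single coordinate. Across the facet opposite $e^h$, the coefficient of the new generator is a nonzero multiple of this function. By (5.1), the new generator is a unit vector, and the only candidate is $e^i$. Hence $K(j,h)$ is in the fan and $d_h^j=-1$.

Thus each $d^j$ with $j>n$ equals $-1$ on its support. For each $h$ in that support, $K(j,h)$ is the neighbor of $R^n_+$ across the facet $x_h=0$. Each such facet has exactly one neighbor, and the new generator of that neighbor has a negative $h$th coordinate. The supports therefore partition $N$.

Finally, linear independence prevents a cone from having both $d^{n+j}$ and all $e^i$, $i\in I_j$, as generators. Every cone thus belongs to the fan of Talman and Van der Heyden. Since both fans are complete, they coincide. ∎

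## 6. Concluding Comments

Talman and Van der Heyden also allow a vector $f>0$ of scaling factors, so that $w_i=s_i+f_it$ and $w_{n+j}=f_{n+j}t-\sum_{i\in I_j^+}s_i$. The bound (3.3) holds for each $f$ fixed in advance. In the proof, take $\tau_j=f_{n+j}+\sum_{i\in I_j^+}f_i$, and replace $s_{[j]}+e$ by $s_{[j]}+f_{[j]}$ for $j\ge1$. In the first line of (3.5), replace $z_{[0]}$ by $Fz_{[0]}$ and $s_{[0]}$ by $F^{-1}s_{[0]}$, where $F=\operatorname{diag}(f_{[0]})$.

Like the example of Mairal and Yu, ours rely on widely separated scales, and they say nothing about typical or well conditioned problems. We make no claim about other methods with an arbitrary starting point, such as that of Kremers and Talman (1994). Theorem 5.1 shows that a simplicial scheme with new directions must give up either the unit vectors or the simple bounds.

Two questions remain. For $k=n$ and positive definite matrices, we have located the coefficient of $4^n$ only between $1/4$ and $1/2$. The construction of Section 4 uses zero coordinates of $z^0$, and we do not know whether a single partition can be exponentially faster than all others from a positive starting point.

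## REFERENCES

Adler, I., C. Papadimitriou and A. Rubinstein (2014), "On simplex pivoting rules and complexity theory," arXiv:1404.3320.

Fathi, Y. (1979), "Computational complexity of LCPs associated with positive definite symmetric matrices," *Mathematical Programming*, 17, pp. 335–344.

Fearnley, J. and R. Savani (2015), "The complexity of the simplex method," *Proceedings of the 47th ACM Symposium on Theory of Computing*.

Jones, P. C. (1983), "A note on the Talman, Van der Heyden linear complementarity algorithm," *Mathematical Programming*, 25, pp. 122–124.

Kremers, J. A. W. M. and A. J. J. Talman (1994), "A new pivoting algorithm for the linear complementarity problem allowing for an arbitrary starting point," *Mathematical Programming*, 63, pp. 235–252.

Lemke, C. E. (1965), "Bimatrix equilibrium points and mathematical programming," *Management Science*, 11, pp. 681–689.

Mairal, J. and B. Yu (2012), "Complexity analysis of the Lasso regularization path," arXiv:1205.0079.

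Murty, K. G. (1978), "Computational complexity of complementary pivot methods," *Mathematical Programming Study*, 7, pp. 61–73.

Talman, D. and L. Van der Heyden (1981), "Algorithms for the linear complementarity problem which allow an arbitrary starting point," Cowles Foundation Discussion Paper No. 600, Yale University.
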